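# Polynomial-Time Recovery of Random MDPs from Inverse Models at the Optimal Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many steps must an inverse model $p(aa'\dots|ss^i)$ span before the forward dynamics can be computed from it? For $d$ states and $k$ actions, the algorithm of Hutter and Hansen is designed for $i\ge\log_k d$. They left open whether two steps suffice for an efficient algorithm. We settle the question for random MDPs in which each action has about $d^\alpha$ possible outcomes, for every $0<\alpha\le1$. If $(2i-1)\alpha>1$, a noise-tolerant polynomial-time algorithm recovers the MDP with high probability from its inverse models of up to $i$ steps. Otherwise no estimator recovers it, whatever its running time. In particular, the 1-step and 2-step models suffice for all $\alpha>1/3$. This includes the uniformly random MDP with only two actions.

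**Keywords:** inverse models; reinforcement learning; random MDPs; exact recovery; thresholds; random matrices.

## 1 Introduction

Take an MDP without rewards, with states $s\in\{1,\dots,d\}$, actions $a\in\{0,\dots,k-1\}$ and a known policy. Its forward model is $p(s'|sa)$. Its $i$-step inverse model is the conditional distribution of $i$ consecutive actions, given the states before and after them. The forward model yields all inverse models by matrix multiplication. We study the opposite direction.

**Motivation.** Inverse models are used to plan, to discover skills and to learn representations. Short horizons are the easiest to learn, whereas planning needs long ones. Hutter and Hansen [HH22] therefore asked whether short-horizon inverse models determine the longer ones, or the whole dynamics, and whether these can be computed efficiently.

They showed that one step is too few in general, and gave evidence that two steps determine a random MDP. Two steps lead to a system of quadratic equations in about $d^2$ unknowns, which they conjectured to be NP-hard in the worst case. Their linear relaxation has $d^3$ unknowns and $O(k^id^2)$ equations for a dense MDP, so it needs either $k$ or $i$ to grow with $d$.

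**Main questions.** For a random MDP with a fixed number of actions we ask:

- (I) What is the shortest horizon from which the dynamics can be recovered?
- (II) What is the shortest horizon from which they can be recovered in polynomial time?

The answers coincide. Our model is a version of the Garnet ensemble [AMT95]: each state-action pair has about $b=d^\alpha$ random successors, with random weights. Section 2 gives the details.

**Theorem 1 (Optimal horizon).** *Fix $k\ge2$, $\alpha\in(0,1]$, $i\ge1$ and a state-independent policy of full support. The following hold with probability tending to one as $d\to\infty$.*

*(a) Let $(2i-1)\alpha>1$. A deterministic algorithm recovers the MDP from its inverse models of horizon at most $i$. More precisely, there is a constant $C$ such that for every $0<\nu\le d^{-C}$, given these models with entrywise error at most $\nu$, it returns all transition probabilities with error at most $d^C\nu$, in time $\mathrm{poly}(d,\log(1/\nu))$.*

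*(b) Let $(2i-1)\alpha\le1$. A continuum of other MDPs has the same support and the same inverse models of horizon at most $i$. Every estimator based on these models returns the true MDP with probability $o(1)$.*

In (a), entries that are zero or undefined are assumed to be marked as such. The required horizon is two for $\alpha\in(\frac13,1]$, three for $\alpha\in(\frac15,\frac13]$, four for $\alpha\in(\frac17,\frac15]$, and so on. At that horizon, all longer inverse models can be computed too.

**Related work.** The problem and the case $i=1$ are from [HH22]. Multi-step inverse models have guarantees for learning representations of deterministic or nearly deterministic latent dynamics [EMK+22, LIE+23, LSZ24]. There, transitions are observed, so they need not be inferred from inverse models. Recent work studies recovery of transitions from values or optimal actions [LFG+26, Bat26].

Our argument for $\alpha\le1/2$ concerns the space spanned by short cycles in a random graph. The closest results are those of Kahle [Kah14], who uses Garland's spectral method, of Baron and Kahn [BK19] on odd cycles, and of Chaplin [Cha21] on directed path homology. We need a quantitative statement for directed cycles whose two halves are the only walks between their endpoints.

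For $\alpha>1/2$ we alternate between estimating unknown scales and solving linear equations. This is familiar from projective factorization [ST96], and related linearizations occur in self-calibration [LS18]. The separate treatment of sparse and spread vectors is borrowed from the invertibility theory of random matrices [RV08].

**Contents.** Section 2 defines the model. Section 3 proves Theorem 1(b). Sections 4 and 5 prove Theorem 1(a) for $\alpha\le1/2$ and $\alpha>1/2$. Each of the two algorithms rests on one conditioning estimate, proved in Appendices B and C. Section 6 concludes, and Appendix A lists notation.

## 2 Problem Formalization and Preliminaries

**Notation.** Entrywise product and quotient are $\odot$ and $\oslash$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We put
$$J=\mathbf 1\mathbf 1^\top/d,\qquad \Pi=\mathrm{Id}-J,\qquad \Lambda_h=\operatorname{diag}(h).$$
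On block matrices, $\Pi$ acts blockwise. Constants $c,C>0$ do not depend on $d$ and may change from line to line.

An event holds *whp* if it has probability $1-o(1)$, and *w.o.p.* if it has probability $1-O(d^{-C})$ for every $C$. A random quantity is $\tilde O(x)$ if, for every fixed $\delta>0$, it is at most $d^\delta x$ in absolute value w.o.p.

**Random MDPs.** Let $b=d^\alpha$ and $\rho=b/d$. Fix a positive random variable $\xi$ with a bounded density and finite moments of all orders. Independently for all $a,s,t$, let $X^a_{st}$ be a copy of $\xi$ with probability $\rho$, and zero otherwise. Set
$$T^a_{st}=p(t|sa)=X^a_{st}\Big/\sum_uX^a_{su}.$$
Empty rows, which w.o.p. do not occur, are made uniform. For $\alpha=1$ and exponential $\xi$, this is the uniform distribution on all MDPs. Whp every positive $T^a_{st}$ is at least $d^{-5}$.

Let $G_a$ be the digraph of positive entries of $T^a$. All its degrees are $(1+o(1))b$ w.o.p. Exposing out-edges one step at a time and applying Chernoff's bound gives the usual growth estimate: w.o.p., from any $r\in\{1,2\}$ vertices, the set reached in exactly $j$ steps has size
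$$(1+o(1))\,rb^j\qquad\text{whenever }b^j=o(d).\tag{1}$$
Only an $o(1)$ fraction of this set has had its out-edges exposed earlier. Two steps after the last such $j$, every vertex is reached. So a fixed power of $T^a$ is positive.

**Inverse models.** Let $M^a=\pi(a)T^a$ and $M^+=\sum_aM^a$. For an action word $w$ of length $j$, write $T^w$ and $\pi(w)$ for the corresponding products. The $j$-step inverse model is
$$B^w=\pi(w)\,T^w\oslash(M^+)^j.$$
It reveals each vector $(T^w_{st})_{|w|=j}$ up to an unknown factor that depends on $(s,t)$. The same is true if we keep only words in two chosen actions. It therefore suffices to recover $T^0$ and $T^1$ from words in $\{0,1\}$, and to repeat this for other pairs.

**Tools.** We use the following published results.

- **(F1)** Matrix Bernstein inequality [Tro12]. Consider independent centered matrices $Z_j$ of polynomial size with $\|Z_j\|\le R$. If $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $v$, then $\|\sum Z_j\|=\tilde O(\sqrt v+R)$.
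- **(F2)** Spectrum universality [BvH24]. Let $Z_0+Z$ be a symmetric $n\times n$ matrix, with $Z_0$ deterministic and $Z$ a sum of independent centered symmetric matrices of norm at most $R$. Put $\sigma^2=\|\mathbb EZ^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|v\|=1}\mathbb E|\langle u,Zv\rangle|^2$. With probability at least $1-ne^{-t}$, its spectrum is within Hausdorff distance $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$ of that of the Gaussian matrix with the same mean and covariance.
- **(F3)** Limit laws. For $d\times d$ matrices with i.i.d. centered entries of variance $1/d$ satisfying Lindeberg's condition, the singular values have limiting density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ [BS10]. If $\sqrt d$ times an entry has a fixed law, the eigenvalues become uniformly distributed on the unit disc [TV10]. Both limits hold in probability.
- **(F4)** Small balls [RV15]. If a vector has independent coordinates with densities at most $K$, its projection on any $m$-dimensional subspace has density at most $(CK)^m$. The projection thus lies in a given ball of radius $t$ with probability at most $(CKt/\sqrt m)^m$.

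## 3 Non-Uniqueness Below the Threshold

Assume $(2i-1)\alpha\le1$.

**One step.** We repeat the argument of [HH22]. A state $s$ has more than $k$ successors w.o.p. So some nonzero $z$ supported on them has $\sum_tT^a_{st}z_t=0$ for all $a$. For small $\lambda$, replacing $T^a_{st}$ by $T^a_{st}(1+\lambda z_t)$ preserves all row sums and all $B^a$.

**Free transitions.** Let $i\ge2$. Form the undirected multigraph with one edge for each positive $T^a_{st}$. Call an edge *free* if it lies on no cycle of length at most $2i$.

Two directed walks of length $j\le i$ with the same endpoints use a free edge equally often. Otherwise their difference would be a circulation on at most $2i$ edges that is nonzero on this edge. Changing the probability of a free edge therefore multiplies all $T^w_{st}$ with $|w|=j$ by the same factor, and leaves $B^w$ unchanged. If two free edges leave the same state under the same action, we can shift probability between them unnoticed.

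**Two free transitions exist.** Fix a state $v$. Generate its successors under action $0$ as the union of two independent Bernoulli sets, the second of which, $N$, has density $(\log d)/d$. Let $G'$ be the multigraph before the edges to $N$ are added.

All balls of radius $2i-2$ in $G'$ have size $O(b^{2i-2})=O(d/b)$ w.o.p. Expose the one around $v$ by breadth-first search. Each vertex outside it is, independently, non-adjacent to it with probability $(1-\rho)^{O(d/b)}\ge c$. So whp a constant fraction of the vertices have distance at least $2i$ from $v$.

Whp $N$ contains two such vertices. Whp all elements of $N$ also have mutual distance at least $2i-1$ in $G'$, since the expected number of exceptional pairs is $O(\log^2d/b)$. A cycle through the new edge to either of the two vertices returns to $v$ by an old edge or by another new edge. In both cases it has length at least $2i+1$. Both edges are free.

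**No estimator succeeds.** Condition on a support for which the relevant construction applies. Then $T$ has a density on a product of open simplices. The data are a rational function of $T$ whose derivative is nowhere injective. Near almost every point this function has constant rank, so its level sets form a foliation of positive dimension. The set on which an estimator is correct meets each level set at most once, and is null by Fubini's theorem. This proves Theorem 1(b). ∎

## 4 Sparse MDPs: A Log-Linear System

Let $\alpha\le1/2$, and let $i$ be the least integer with $(2i-1)\alpha>1$. Then $i\ge2$ and
$$b^i\le d.$$
This is clear for $i=2$. For $i\ge3$ it follows from $i\le2i-3$ and minimality.

**Linear equations.** Call $(s,t)$ *simple* if each of $G_0,G_1$ contains exactly one $i$-step walk from $s$ to $t$. Call these walks $\omega_0,\omega_1$. The numbers $\theta^a_e=\log T^a_e$ satisfy
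$$\sum_{e\in\omega_0}\theta^0_e-\sum_{e\in\omega_1}\theta^1_e=\log\frac{[(T^0)^i]_{st}}{[(T^1)^i]_{st}},\tag{2}$$
and the right side is known. The homogeneous equations have the trivial solutions
$$\theta^a_{st}=\lambda+\psi_t-\psi_s.\tag{3}$$
Appendix B shows that there are no others, even approximately.

**Proposition 2 (Rigidity).** *W.o.p., every $\theta$ that satisfies the homogeneous version of (2) to within $\nu$ for all simple pairs is within $d^{O(1)}\nu$ of a vector of the form (3).*

**Algorithm.**

- Read $G_0,G_1$ from the 1-step model and list the simple pairs.
- Compute the minimum-norm least-squares solution $\theta$ of (2).
- Put $W^a_e=\exp\theta^a_e$ on $G_a$, and zero elsewhere.
- Compute the Perron eigenvalue $\mu$ and right eigenvector $x$ of $W^0$.
- Return $W^a_{st}x_t/(\mu x_s)$.

**Correctness.** For exact data, Proposition 2 gives $W^a_{st}=T^a_{st}e^{\lambda+\psi_t-\psi_s}$. Hence $\mu=e^\lambda$ and $x\propto e^{-\psi}$, and the output is $T^a$.

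Errors $\nu$ in the data change the right sides of (2) by $d^{O(1)}\nu$. So $\theta$ differs from the truth by a vector (3), which does not affect the output, and an error $\nu'=d^{O(1)}\nu$. Remove the vector (3). Then $\mu=e^{O(\nu')}$, and $x=e^{O(\nu')}(T^0)^nx$ entrywise for fixed $n$. Choose $n$ so that all entries of $(T^0)^n$ are at least $d^{-O(1)}$. Evaluating at the largest coordinate of $x$ gives $\min x/\max x\ge1-d^{O(1)}\nu'$. The output error is thus $d^{O(1)}\nu$.

The same positivity makes power iteration converge at an inverse-polynomial rate. Also $\|\theta\|\le d^{O(1)}$, so polynomially many bits suffice. This proves Theorem 1(a) for $\alpha\le1/2$. ∎

Any other MDP with the same exact data satisfies the same equations (2), so it equals $T$. Together with Section 3, this shows that the failures of extrapolation constructed in [HH22] also occur in typical aperiodic MDPs.

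**Corollary 3 (Typical failure of extrapolation).** *Let $j\ge1$ and $\frac1{2j+1}<\alpha\le\min\{\frac12,\frac1{2j-1}\}$. Whp the inverse models of horizon at most $j$ do not determine the one of horizon $j+1$, while those of horizon at most $j+1$ determine all the others.*

## 5 Dense MDPs: Linearization by Associativity

Let $\alpha>1/2$. Two states are now joined by many 2-step walks, and (2) is unavailable. But the unknown normalizers are nearly constant, so we know the 2-step products approximately. Given these products, the identity $T^a(T^{a'}T^{a''})=(T^aT^{a'})T^{a''}$ is linear in the 1-step matrices. We solve it, update the normalizers, and repeat.

**The data.** Put
$$P=\tfrac12(T^0+T^1),\quad D=\tfrac12(T^0-T^1),\quad Z=P-J,\quad V=P^2,$$
$$Y=(Y_1,Y_2,Y_3)=(D^2,DP,PD).$$
The 1-step model gives the support of $P$ and the matrix $\beta=D\oslash P$, which we set to zero off the support. The 2-step model gives $\Gamma=Y\oslash V$. Operations on triples are componentwise.

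We have $DJ=ZJ=0$. W.o.p. $\|D\|,\|Z\|=O(b^{-1/2})$, by (9) in Appendix C. Moreover,
$$Y_j\text{ and }V-J\text{ have entries }\tilde O\big(1/(b\sqrt d)\big),\qquad\|Z^\top\mathbf 1\|_\infty=\tilde O(b^{-1/2}).\tag{4}$$
To see this, put $Z^a=T^a-J$. Its rows are independent. Its entries are centered by symmetry, are $\tilde O(1/b)$, and have variance at most $d^{o(1)}/(bd)$. Bernstein's inequality bounds its column sums by $\tilde O(b^{-1/2})$. Given row $s$ of $Z^a$, whose squared norm is $\tilde O(1/b)$, it also bounds $\sum_{u\ne s}Z^a_{su}Z^{a'}_{ut}$ by $\tilde O(1/(b\sqrt d)+b^{-2})$. The term $u=s$ is $\tilde O(b^{-2})$. Finally, $Y_j$ and $V-J$ are linear combinations of the $Z^aZ^{a'}$ and $JZ^a$.

**The linear equation.** Define
$$L(U)=\begin{pmatrix}\beta\odot U\\U\end{pmatrix},\qquad R(U)=\begin{pmatrix}\beta\odot U&U\end{pmatrix},\qquad L=L(P),\quad R=R(P),$$
and the bilinear map
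$$F(Y,U)=\Pi\left[L(U)\begin{pmatrix}Y_1&Y_2\end{pmatrix}-\begin{pmatrix}Y_1\\Y_3\end{pmatrix}R(U)\right]\Pi.$$
At the true values, $F(Y,P)=\Pi[L(DR)-(LD)R]\Pi=0$.

An error in the column sums of $P$ rescales the columns of $V$ without being damped. We therefore treat the column scales as additional unknowns. Appendix C shows that the equation remains well conditioned.

**Proposition 4 (Conditioning).** *Whp, for all $\Delta$ supported on the support of $P$ with $\Delta\mathbf 1=0$, and all $h\perp\mathbf 1$,*
$$\|F(Y,\Delta)+F(Y\Lambda_h,P)\|_F\ge c\,\|\Delta\|_F/b.$$

**Algorithm.** Let $\kappa=d^{(\alpha-1/2)/10}$ and $\varepsilon=\kappa\sqrt d/b=\kappa^{-9}$. Let $\mathcal K$ be the convex set of real matrices $U$, supported on the support of $P$, with
$$U\mathbf 1=\mathbf 1,\qquad\|U^\top\mathbf 1-\mathbf 1\|_\infty\le\varepsilon,\qquad\|U-J\|,\ \|\beta\odot U\|\le\kappa/\sqrt b.$$
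W.o.p. $P\in\mathcal K$.

- Start from any $\hat P\in\mathcal K$.
- Put $\hat Y=\Gamma\odot\hat P^2$.
- Minimize $\|F(\hat Y,U)+F(\hat Y\Lambda_g,\hat P)\|_F$ over $U\in\mathcal K$ and $g\perp\mathbf 1$ with $\|g\|_\infty\le2\varepsilon$.
- Replace $\hat P$ by the minimizing $U$, and repeat from the second step $O(\log(d/\nu))$ times.
- Return $T^0=\hat P+\beta\odot\hat P$ and $T^1=\hat P-\beta\odot\hat P$.

**Each round contracts.** Put $\Delta=\hat P-P$, $e=\|\Delta\|_F$ and $z=\Delta^\top\mathbf 1$. Then $z\perp\mathbf 1$ and $\|z\|_\infty\le2\varepsilon$. Since columns have $O(b)$ nonzero entries, $\|z\|=O(\sqrt b\,e)$. With $\hat Z=\hat P-J$, the identity $J\Delta=J\Lambda_z$ gives
$$\hat P^2-V=V\Lambda_z-(V-J)\Lambda_z+(\hat Z^2-Z^2).$$
By (4) and the definition of $\mathcal K$, the last two terms have Frobenius norm $O(\kappa e/\sqrt b)$, and so does $Y\Lambda_z$. The entries of $\Gamma$ are at most $\varepsilon$ in absolute value. Hence
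$$\hat Y=Y+Y\Lambda_z+\Psi,\qquad\|\Psi\|_F=O(\varepsilon\kappa e/\sqrt b),\qquad\|\hat Y-Y\|_F=O(\kappa e/\sqrt b).$$

For feasible $(U,g)$, bilinearity splits the matrix in the objective into the main part
$$F(Y,U-P)+F(Y\Lambda_{g+z},P)\tag{5}$$
and the remainder
$$F(Y\Lambda_z,U-P)+F(Y\Lambda_g,\Delta)+F(\Psi,U)+F((\hat Y-Y)\Lambda_g,\hat P).$$
For the first two remainder terms use $\|DR\|,\|\Pi LD\|=O(1/b)$. For the last two use $\|\Pi L(U)\|,\|R(U)\Pi\|=O(\kappa/\sqrt b)$ on $\mathcal K$. The remainder thus has Frobenius norm
$$O\big(\varepsilon\|U-P\|_F+\varepsilon\kappa^2e\big)/b.$$

At the feasible point $(P,-z)$, the main part vanishes. So the minimum is $O(\varepsilon\kappa^2e/b)$. At a minimizer, Proposition 4 bounds (5) from below by $c\|U-P\|_F/b$. Consequently
$$\|U-P\|_F=O(\varepsilon\kappa^2)\,e=O(\kappa^{-7})\,e\le e/2.$$

**Noise and running time.** Errors $\nu$ in the data change $\beta$, $\Gamma$ and the objective by $d^{O(1)}\nu$, uniformly on the feasible set. The set $\mathcal K$ is bounded and contains a ball of radius $d^{-O(1)}$ around $P$ in its affine hull. The ellipsoid method [GLS88] therefore finds a starting point, and solves each convex program to accuracy $\nu$, in time $\mathrm{poly}(d,\log(1/\nu))$. The recursion becomes $e\mapsto e/2+d^{O(1)}\nu$. This completes the proof of Theorem 1. ∎

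## 6 Conclusion

**Summary.** A random MDP with branching factor $d^\alpha$ can be recovered from inverse models of horizon at most $i$ exactly when $(2i-1)\alpha>1$. Whenever recovery is possible, it is possible in polynomial time and with inverse-polynomial noise. For this ensemble, the obstruction at short horizons is sparsity: some transitions lie on no short cycle.

**Open Problems.** We use the joint distribution of the actions in a sequence. We do not know whether the first-action models $p(a|ss^i)$ allow efficient recovery at the same horizon. Our proofs also leave out state-dependent policies and bounded branching factors.

**Discussion.** Theorem 1 is an asymptotic average-case result, compatible with the worst-case hardness conjectured in [HH22]. For $\alpha\le1/2$ it proves uniqueness among all MDPs. For $\alpha>1/2$ the algorithm finds the true MDP whp, but the proof does not exclude other solutions outside $\mathcal K$. The contraction argument itself is deterministic. It applies to any MDP that satisfies the degree and norm bounds used in Section 5, the estimates (4), and the inequality of Proposition 4.

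## A List of Notation

| Symbol | Explanation |
|---|---|
| $d,\ k,\ i$ | number of states, number of actions, horizon |
| $b=d^\alpha,\ \rho=b/d$ | branching factor, edge density |
| $X^a,\ T^a,\ G_a$ | weights, transition matrix and digraph of action $a$ |
| $B^w$ | inverse model for the action word $w$ |
| $P,\ D$ | half the sum and half the difference of $T^0,T^1$ (rescaled in Appendix C) |
| $\beta,\ \Gamma$ | observed 1-step and 2-step ratios |
| $J,\ \Pi,\ \Lambda_h$ | averaging matrix, $\mathrm{Id}-J$, $\operatorname{diag}(h)$ |

## B Proof of Proposition 2

Recall that $i\ge2$, $(2i-1)\alpha>1$ and $b^i\le d$.

**Layers and polygons.** Fix a small $\eta>0$. Generate each $G_a$ as the union of $\lceil b/d^{(1+\eta)/(2i-1)}\rceil$ i.i.d. Bernoulli digraphs, called *pieces*. A *layer* is a union of two pieces. Write $\rho'=b'/d$ for its density, and put
$$m=(b')^{2i-1}/d=\Theta(d^\eta).$$
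For small $\eta$ we have $m\le b'$ and $mb'\le b$.

Choose $i$ layers in each $G_a$, with no piece in common. The other pieces form the *remainder* of $G_a$. There are polynomially many choices, so statements proved w.o.p. hold for all of them at once.

Let $A_1,\dots,A_i$ be the adjacency matrices of the layers of $G_0$. Let $A_{i+1},\dots,A_{2i}$ be the transposed adjacency matrices of the layers of $G_1$. A *polygon* is a sequence $x_0,\dots,x_{2i}=x_0$ with $A_j(x_{j-1},x_j)=1$ for all $j$. The pair $(x_{j-1},x_j)$ is its $j$-th *side*. A polygon contains one $i$-step walk of each action from $s=x_0$ to $t=x_i$.

Put $\Omega_{st}=1$ if neither remainder has an $i$-step walk from $s$ to $t$, and $\Omega_{st}=0$ otherwise. A polygon is *spoiled* if some $G_a$ has an $i$-step walk from $s$ to $t$ that uses a layer edge and differs from the polygon's walk for action $a$. It is *good* if it is unspoiled and $\Omega_{st}=1$. Distinct good polygons give distinct simple pairs.

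**Lemma 5 (Counts).** *Prescribe sides without requiring them to be present in their layers.*

1. *The number of polygons with one prescribed side is $\tilde O(m)$.*
2. *The number with two prescribed sides is $\tilde O(1)$.*
3. *The number of spoiled polygons with one prescribed side is $\tilde O(1)$.*

*Parts 1 and 2 also hold for the weighted counts obtained by replacing any of the $A_j$ by the constant $\rho'$.*

**Proof.** Colour each edge by the layer or remainder that supplies it. Split each count according to these colours and to which vertices coincide. This leaves boundedly many counts of embeddings of a fixed coloured digraph, with prescribed images for the ends of the prescribed sides, its *roots*.

For a set $\mathcal F$ of non-roots, let $\mu_{\mathcal F}$ be $d^{|\mathcal F|}$ times the product of the densities of the edges meeting $\mathcal F$. Let $\mu=\max\mu_{\mathcal F}\ge1$. The $r$-th moment of the count is $O_r(\mu^r)$: add one embedding at a time, and let $\mathcal F$ be the set of vertices it sends outside the earlier images. The count is therefore $\tilde O(\mu)$. This is a standard bound for extension counts, cf. [Spe90]. The weighted counts are conditional expectations, and inherit the moment bounds.

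Fix $\mathcal F$. Traverse the unprescribed sides in cyclic order from a root, and then the spoiling walk if there is one. Call a step *fresh* if it is the first use of an edge meeting $\mathcal F$. The first arrival at a vertex of $\mathcal F$ is fresh. So is the next step: on the polygon because its sides have different colours, and on the spoiling walk because no edge out of that vertex has been used.

The fresh steps thus split into *ears*, runs of $\ell$ steps whose $\ell-1$ inner vertices are first arrivals in $\mathcal F$. Each ear contributes $d^{\ell-1}$ times its densities to $\mu_{\mathcal F}$.

- An ear on the polygon contributes $(b')^\ell/d$. This equals $m$ if $\ell=2i-1$, and is at most $m/b'\le1$ otherwise.
- An ear on the spoiling walk contributes at most $b'/b\le1/m$. Indeed, $b^i\le d$, and the ear either has $\ell<i$ or contains a layer edge.

Parts 1 and 2 follow. For part 3 it remains to exclude that the only ear has length $2i-1$. In that case all non-root polygon vertices are distinct and lie in $\mathcal F$, and the spoiling walk can enter or leave them only along polygon edges of its own action. It then agrees with the polygon's walk from $s$ up to the first root, and from the last root up to $t$. Roots on that walk are consecutive, so the two walks coincide, a contradiction. ∎

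Let $f=(f_1,\dots,f_{2i})$, where $f_j$ is a matrix supported on $A_j$. Call $f$ a *gradient* if $f_j(x,y)=\psi_j(y)-\psi_{j-1}(x)$ on $A_j$, with $\psi_{2i}=\psi_0$.

**Lemma 6 (Spectral gap).** *W.o.p., for all $f$,*
$$\sum_{\text{good polygons}}\Big(\sum_jf_j(x_{j-1},x_j)\Big)^2\ge c\,m\operatorname{dist}(f,\text{gradients})^2.$$

**Proof.** Let $\mathcal Q(f)$ be the corresponding sum over all polygons, weighted by $\Omega_{st}$. By Lemma 5(3) and Cauchy–Schwarz, spoiled polygons contribute $\tilde O(1)\|f\|_F^2$. It suffices to bound $\mathcal Q$.

*Averaging the other layers.* Expand the square. The $(j,j')$ term is a bilinear form in $f_j,f_{j'}$. We replace each $A_r$ with $r\notin\{j,j'\}$ by $\rho'$, one at a time. One replacement changes the matrix of the form by
$$\sum_z(A_r(z)-\rho')K^z,$$
where $z$ runs over pairs of states and the nonnegative matrices $K^z$ are independent of $A_r$.

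By Lemma 5, the row and column sums of $K^z$ are $\tilde O(1)$, and those of $\rho'\sum_zK^z$ are $\tilde O(m)$. Hence $\|K^z\|=\tilde O(1)$, and both $\rho'\sum K^z(K^z)^\top$ and $\rho'\sum(K^z)^\top K^z$ have row sums $\tilde O(m)$. By (F1), the replacement costs $\tilde O(\sqrt m)=o(m)$ in norm.

*Averaging $\Omega$.* Let $q=\exp(-2b^i/d)\ge e^{-2}$. From $r\in\{1,2\}$ states, expose the first $i-1$ steps in both remainders. By (1), all but $o(d)$ targets are then missed at step $i$ independently, each with probability $q^r+o(1)$. The same holds with edges reversed. So w.o.p. $\tilde\Omega=\Omega-q$ has row and column sums $o(d)$, and its distinct rows have inner products $o(d)$. In particular $\|\tilde\Omega\|=o(d)$.

We claim that $\tilde\Omega$ contributes $o(m)\|f_j\|_F\|f_{j'}\|_F$ to each averaged term. Degrees in layers are at most $2b'$, and there are three cases.

- If position $0$ or position $i$ is on neither side $j$ nor side $j'$, sum over that vertex first. The claim follows from the row or column sums of $\tilde\Omega$ and Cauchy–Schwarz.
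- If the two sides cover both positions and are not adjacent, the contribution is $\frac m{b'd}u^\top\tilde\Omega v$. Here $u,v$ are vectors of row or column sums of the two matrices, with norms at most $\sqrt{2b'}$ times their Frobenius norms. Use $\|\tilde\Omega\|=o(d)$.
- If they cover both positions and are adjacent, then $i=2$. The contribution is $m/b'$ times a sum over the middle vertex $x$. Each summand is the bilinear form of the submatrix of $\tilde\Omega$ indexed by the neighbours of $x$ in the two layers. These neighbours are independent of $\Omega$. By Bernstein's inequality, distinct rows of the submatrix have inner products $o(b')$, so its norm is $o(b')$.

*The averaged form.* Writing $\tau_j=\mathbf 1^\top f_j\mathbf 1$, with cyclic indices, we obtain
$$\frac{\mathcal Q(f)}{qm}=\|f\|_F^2+\frac2{b'}\sum_j\langle f_j^\top\mathbf 1,f_{j+1}\mathbf 1\rangle+\frac1{b'd}\sum_{j'\notin\{j-1,j,j+1\}}\tau_j\tau_{j'}+o(\|f\|_F^2).$$
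Gradients sum to zero around polygons, so we may take $f$ orthogonal to them. This means $f_j^\top\mathbf 1=f_{j+1}\mathbf 1$ for all $j$, and then all $\tau_j$ agree. Both sums are nonnegative, which proves the lemma. ∎

**Patching the layers.** Let $\theta$ be as in Proposition 2, and let $\simeq$ denote equality up to $d^{O(1)}\nu$. Apply Lemma 6 to the restrictions of $\theta^0$ and $-(\theta^1)^\top$ to the layers. On every layer, $\theta^a_{st}\simeq g(s)+h(t)$ for some $g,h$.

W.o.p. each piece is connected as a bipartite graph on two copies of the state space. So it determines $g,h$ up to opposite additive constants, with polynomial loss in accuracy. Comparing all layers that contain the first piece gives $\theta^a_{st}\simeq g^a(s)+h^a(t)$ on the whole of $G_a$.

Now fix one choice of layers, with potentials $\psi_j$. Up to constants, layer $1$ gives $g^0\simeq-\psi_0$ and $h^0\simeq\psi_1$, and layer $2$ gives $g^0\simeq-\psi_1$. Layers $2i$ and $2i-1$ do the same for action $1$. Thus
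$$\theta^a_{st}\simeq\lambda_a+\psi_0(t)-\psi_0(s).$$
Any one simple pair gives $\lambda_0\simeq\lambda_1$. This proves Proposition 2. ∎

## C Proof of Proposition 4

Here $\alpha>1/2$. The difficulty is that $D$ is square and has arbitrarily small singular values, so it cannot be cancelled from the equation.

**Reduction to independent entries.** The matrix in Proposition 4 equals
$$\Pi\big[L(\Delta)DR-LD\,R(\Delta-P\Lambda_h+\Lambda_hP)\big]\Pi.\tag{6}$$
Let $\sigma^2=\operatorname{Var}X^a_{st}=\Theta(\rho)$, and put
$$\bar P=\frac{X^0+X^1}{\sigma\sqrt{2d}},\qquad\bar D=\frac{X^0-X^1}{\sigma\sqrt{2d}},\qquad\omega=\frac{2b\,\mathbb E\xi}{\sigma\sqrt{2d}}=\Theta(\sqrt b).$$
Define $\bar\beta,\bar L,\bar R$ from these. W.o.p. the rows and columns of $\bar P$ have norm $\Theta(1)$, and the row sums of $X^a$ are $(1+o(1))b\,\mathbb E\xi$. So entrywise $\beta=\bar\beta+o(1)$ and $\omega P=(1+o(1))\bar P$. Using $T^aJ=J$ and the norm bound (9) below, we also have, in spectral norm,
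$$\omega D=\bar D\Pi+o(1),\qquad\omega R\Pi=\bar R\Pi+o(1),\qquad\omega\Pi L=\Pi\bar L\Pi+o(1).$$

**From now on we drop the bars.** With $U=\omega\Delta$, the matrix (6) multiplied by $\omega^3$ differs by $o(\|U\|_F+\|h\|)$ from
$$\mathcal G=\Pi\big[L(U)\,D\Pi\,R-L\,\Pi D\Pi\,R(U')\big]\Pi,\qquad U'=U-P\Lambda_h+\Lambda_hP.\tag{7}$$
It suffices to find a constant $\delta>0$ such that whp no $U$ supported on the support of $P$, and no $h$, satisfy
$$U\mathbf 1=0,\qquad h\perp\mathbf 1,\qquad\|U\|_F^2+\|h\|^2=d,\qquad\|\mathcal G\|_F\le\delta\sqrt d.\tag{8}$$
The law of $(D,P)$ is invariant under transposition, so each estimate below has a transposed version.

**Rectangular matrices.** Let $\Xi$ have at most $2d$ rows and $n\le d$ columns, with i.i.d. entries distributed as $D_{st}$ or as $(X^a_{st}-\mathbb EX^a_{st})/(\sigma\sqrt d)$. Let $O$ be a fixed matrix with $m\ge n$ orthonormal rows. W.o.p.,
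$$\text{all singular values of }O\Xi\text{ are within }\sqrt{n/d}+o(1)\text{ of }\sqrt{m/d}.\tag{9}$$
For Gaussian entries this is classical [DS01]. In general, truncate $\xi$ at a small power of $d$. This changes no entry w.o.p., and changes means and variances negligibly. Then apply (F2) to
$$\begin{pmatrix}0&O\Xi\\(O\Xi)^\top&\mathrm{Id}\end{pmatrix}.$$
Its parameters in (F2) are $\sigma=O(1)$, $\sigma_*=O(d^{-1/2})$ and $R\le d^{-c}$. Its positive eigenvalues are $(1+\sqrt{1+4x^2})/2$, with $x$ a singular value of $O\Xi$. This gives (9).

For $\alpha=1$ and a fixed unit vector $y$, the coordinates of $\Xi y$ are independent, with densities $O(\sqrt d)$ by (F4). A second use of (F4), with a net of the sphere, gives for $t\le1$
$$\Pr\big[\sigma_{\min}(O\Xi)\le t,\ \|\Xi\|\le3\big]\le(C/t)^n\big(Ct\sqrt{d/m}\big)^m.\tag{10}$$

The matrix $L$ is an orthogonal image of $X^0$ stacked on $X^1$, divided by $\sigma\sqrt d$, and $\Pi$ removes its mean. So (9) shows that $\|D\|=O(1)$ and that all $d$ singular values of $\Pi L$ and of $R\Pi$ are $\Theta(1)$.

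Let $Q$ be the orthogonal projection of $\mathbb R^{2d}$ whose kernel is spanned by the columns of $L$ and the two vectors $(\mathbf 1,0)$ and $(0,\mathbf 1)$. Multiply (7) by $Q$ and cancel $R\Pi$. Then (8) implies
$$\|QL(U)E\|_F=O(\delta\sqrt d)\qquad\text{with }E=D\Pi.\tag{11}$$
In the transposed model, the same holds for $(U')^\top$ with $E=\Pi D\Pi$. Below, $E$ stands for either matrix.

**Lemma 7 (Near-kernel vectors are spread).** *For every $\gamma\in(0,1)$ there are $\eta>0$ and $C_\gamma\ge1$ such that whp*
$$\|y_I\|\le\gamma\|y\|+C_\gamma\|y^\top E\|$$
*for all $y$ and all small sets $I$. For $\alpha<1$, "small" means the support of a row of $P$. For $\alpha=1$, it means any set of size at most $\eta d$.*

**Proof.** Fix a small $\tau>0$ and put $m=\lfloor\tau d\rfloor$. By (F3), whp $\mathbf 1^\perp$ has an $m$-dimensional subspace on which $D$ has norm at most $2\tau$. The same then holds for the submatrix $D_{I^c}$ of rows outside $I$. Choose such a subspace as a function of $D_{I^c}$, and let the rows of $O$ be an orthonormal basis. Then
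$$\|y^\top D\Pi\|\ge\|OD^\top y\|\ge\sigma_{\min}(OD_I^\top)\|y_I\|-2\tau\|y\|.$$

We have $\sigma_{\min}(OD_I^\top)\ge c\sqrt\tau$, with $c$ independent of $\tau$. For $\alpha<1$ this follows from (9). To ensure independence, treat $\{s\}$ and the rest of the support of row $s$ separately. For $\alpha=1$, choose $c$ so that (10) is at most $(C/\sqrt\tau)^{\eta d}2^{-m}$. This permits a union bound over $I$ when $\eta$ is small.

Hence $\|y_I\|\le C\sqrt\tau\|y\|+C\tau^{-1/2}\|y^\top D\Pi\|$. For $E=\Pi D\Pi$, apply this to $\Pi y$ and use $\|(Jy)_I\|\le\sqrt{|I|/d}\,\|y\|$. ∎

Put $\theta=\gamma/C_\gamma$. Let $N$ project onto the left singular vectors of $E$ with singular values at most $\theta$. For small $I$ and any matrix $W$,
$$\|N_{I,\cdot}\|=\|N_{\cdot,I}\|\le2\gamma,\qquad\|W(\mathrm{Id}-N)\|_F\le\|WE\|_F/\theta.\tag{12}$$

**Lemma 8 (Sparse columns).** *Whp the following holds for every $v\in\mathbb R^{2d}$ whose two halves are supported on $I$.*

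1. *If $\alpha=1$ and $|I|\le d/8$, then $\|Qv\|\ge c\|v\|$.*
2. *If $\alpha<1$ and $I$ is the support of column $t$ of $P$, then $\|Qv\|\ge c\operatorname{dist}(v,\mathbb RL_{\cdot t})$.*

**Proof.** Let $Q_I$ project away from $(\mathbf 1,0)$, $(0,\mathbf 1)$ and the coordinates $I$ in both halves. Write $v=Lz+(c_1\mathbf 1,c_2\mathbf 1)+Qv$. Then $\|Q_ILz\|\le\|Qv\|$.

In case 1, $Q_I$ has rank at least $1.7d$. By (10) with a small constant $t$, and a union bound over at most $2^d$ sets, $\sigma_{\min}(Q_IL)\ge c$. So $\|z\|$ and $\|\Pi v\|$ are $O(\|Qv\|)$. Sparsity gives $\|v\|\le2\|\Pi v\|$.

In case 2, $Q_I$ kills column $t$ of $L$ and is independent of the other columns. By (9), the part of $z$ outside coordinate $t$ is $O(\|Qv\|)$. Finish as before, with $v-z_tL_{\cdot t}$ in place of $v$. ∎

**Lemma 9 (Single rows).** *Let $\alpha=1$. Whp, for all $s$ and $y$,*
$$\|y^\top E\|+\|(\beta_{s\cdot}\odot y)^\top E\|\ge c\|y\|.$$

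**Proof.** The entries of $\beta$ have bounded density. Indeed, if $\xi$ has density $f\le K$, then $\xi/(\xi+\xi')$ has density $\int wf(uw)f((1-u)w)\,dw\le4K\mathbb E\xi$.

Suppose that $\|y\|=1$ and both terms are at most a small $c_1$. Lemma 7 with $\gamma=1/4$ gives a constant $\eta_0$ with $\|y_I\|\le1/2$ whenever $|I|\le\eta_0d$. So $y$ is *spread*: at least $c_0d$ of its coordinates have absolute value at least $1/(2\sqrt d)$, where $c_0=\eta_0/3$.

Obtain $E_s$ from $E$ by setting row $s$ of $D$ to zero. It is independent of $\beta_{s\cdot}$. Let $\mathcal N_s$ be the span of its left singular vectors with singular values below $\theta_0$. Since $E_s-D$ has bounded rank, (F3) gives a constant $\theta_0>0$ such that whp $\dim\mathcal N_s\le c_0d/3$ for all $s$.

For $u=y$ and $u=\beta_{s\cdot}\odot y$ we have $\|u^\top(E-E_s)\|=O(|u_s|+d^{-1/2})$. By Lemma 7, $|u_s|$ is arbitrarily small if $c_1$ is. So for any fixed $\zeta>0$ we can choose $c_1$ such that both vectors are within $\zeta$ of $\mathcal N_s$.

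Condition on $E_s$. The spread unit vectors within $\zeta$ of $\mathcal N_s$ contain a $4\zeta$-net of themselves of size $(C/\zeta)^{c_0d/3}$. Some net point $y'$ must have $\beta_{s\cdot}\odot y'$ within $5\zeta$ of $\mathcal N_s$. For a fixed $y'$, restrict to its large coordinates and project away from the restriction of $\mathcal N_s$. By (F4), the probability is at most $(C\zeta)^{2c_0d/3}$, where $C$ does not depend on $\zeta$. For small $\zeta$, a union bound over the net and over $s$ finishes the proof. ∎

**Approximate solutions are nearly sparse.** Put
$$S=U-P\Lambda_h=U'-\Lambda_hP.$$
Under (8), $\|S\|_F=O(\sqrt d)$. The next lemma is the main step for $\alpha=1$. One block of (7) confines $\beta\odot S$ near a small subspace that depends only on $D$. Two other blocks then become linear conditions on $P$, which are unlikely to hold.

**Lemma 10.** *Let $\alpha=1$. For every $\eta_1\in(0,\frac12)$ there is $\delta>0$ such that whp every solution of (8) satisfies*
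$$\|S-\lambda P-S_0\|_F\le\eta_1\sqrt d$$
*for some $\lambda$ and some $S_0$ with at most $\eta_1d^2$ nonzero entries. Moreover $\|S_0\|_F\le C\sqrt d$, with $C$ independent of $\eta_1$.*

**Proof.** Fix $\chi>0$ small compared with $\eta_1$, and put $\tau=\chi/20$. Constants $C'$ may depend on $\chi$, but not on $\delta$. Put $A=\beta\odot S$, $H=A+D\Lambda_h$ and $H'=A+\Lambda_hD$. Three blocks of $\mathcal G$ are
$$\Pi\,[H\,D\Pi D-D\Pi D\Pi\,H']\,\Pi,\tag{13}$$
$$\Pi\,[H\,D\Pi P-D\Pi D\Pi\,U']\,\Pi,\tag{14}$$
$$\Pi\,[U\,D\Pi D-P\Pi D\Pi\,H']\,\Pi.\tag{15}$$
We will regard these as linear or affine maps on spaces of dimension about $d^2$. Deleting the factors $\Pi$ changes such a map by one of rank $O(d)$.

*A small subspace.* The map $A\mapsto AD^2-D^2A$ has norm $O(1)$. Its eigenvalues are $\lambda_j^2-\lambda_l^2$, where the $\lambda_j$ are the eigenvalues of $D$. By the circular law, whp all but $\tau d^2/4$ of these have modulus at least some $c_\tau\in(0,1)$. By Weyl's inequality, the product of the largest $\lfloor(1-\tau/4)d^2\rfloor$ singular values is at least $c_\tau^{d^2}$. So at most $\tau d^2/2$ singular values are below a suitable constant $1/C'$.

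As a function of $(A,h)$, the block (13) depends only on $D$ and differs from this map by rank $O(d)$. Hence $(A,h)$ is within $C'\delta\sqrt d$ of a subspace $\mathcal V_D$ of dimension at most $\tau d^2$, determined by $D$.

*A net.* For a suitable $C'$, whp the set $\mathcal B=\{(s,t):|\beta_{st}|<1/C'\}$ has at most $\tau d^2$ elements. For every possible $\mathcal B$, take a $\delta\sqrt d$-net of the ball of radius $C\sqrt d$ in $\mathcal V_D\times\mathbb R^{\mathcal B}$. Given $D$, this makes at most
$$2^{d^2}(C/\delta)^{2\tau d^2}\tag{16}$$
points $(A^*,h^*,S^*)$. To each, associate the matrix $y$ that equals $A^*\oslash D$ outside $\mathcal B$ and vanishes on $\mathcal B$.

Outside $\mathcal B$ we have $S-y\odot P=(A-A^*)\oslash\beta$. So every solution of (8) has a net point with
$$\|A-A^*\|_F+\|h-h^*\|+\|S-y\odot P-S^*\|_F\le C'\delta\sqrt d.\tag{17}$$
In (14) and (15), substitute $A^*$ for $A$, $h^*$ for $h$, and $y\odot P+S^*$ for $S$. Both blocks remain at most $C'\delta\sqrt d$ in Frobenius norm. For fixed $D$ and a fixed net point, they are now affine functions of $P$.

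*Rough points are unlikely.* Call a net point *rough* if $|y_{st}-y_{st'}|\ge\chi$ for at least $\chi d^3$ triples $(s,t,t')$, or if the same holds for $y^\top$. We treat the first case using (14). The second is identical, with rows and (15).

Up to rank $O(d)$, the linear part of (14) acts on column $t$ of $P$ by
$$K_t=(A^*+D\Lambda_{h^*})D-D^2\operatorname{diag}(y_{\cdot t}+h^*).$$
By (F3), whp $D^2$ has at most $\chi d/2$ singular values below some constant $\theta_1>0$. Let $r_t$ count the singular values of $K_t$ that are at least $\chi\theta_1/2$. Since $K_{t'}-K_t=D^2\operatorname{diag}(y_{\cdot t}-y_{\cdot t'})$,
$$r_t+r_{t'}\ge\#\{s:|y_{st}-y_{st'}|\ge\chi\}-\chi d/2.$$
Averaging gives $\sum_tr_t\ge\chi d^2/4$. The linear part of (14) therefore has at least $\chi d^2/5$ singular values above $1/C'$.

Whp $\sqrt dD$ and $\sqrt dP$ lie in Frobenius balls of radius $Cd$. Their joint density is at most $C^{d^2}$. A ball of radius $rd$ in dimension $n\le d^2$ has volume at most $C^{d^2}r^n$. So, for fixed $D$ and a fixed rough point, the admissible values of $\sqrt dP$ have volume at most $(C')^{d^2}\delta^{\chi d^2/5}$.

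Multiply by (16) and integrate over $\sqrt dD$. On the high-probability events above, some solution of (8) has a rough net point with probability at most
$$(C')^{d^2}\delta^{(\chi/5-2\tau)d^2}=\big(C'\delta^{\chi/10}\big)^{d^2}.$$
This is $o(1)$ for small $\delta$.

*The remaining points.* If $y$ is not rough, then $|y_{st}-y_{s't'}|\le2\chi$ for all but a fraction $2\chi$ of the quadruples. So some $\lambda$ has $|y_{st}-\lambda|\le2\chi$ for all but $2\chi d^2$ entries. Let $S_0$ be the restriction of $S-\lambda P$ to these exceptions and to $\mathcal B$. By (17), the rest has norm at most $(C\chi+C'\delta)\sqrt d\le\eta_1\sqrt d$.

Finally, whp any half of the entries of $P$ has norm at least $c\sqrt d$. This forces $|\lambda|=O(1)$, and hence $\|S_0\|_F=O(\sqrt d)$. ∎

**Approximate solutions are diagonal rescalings.** Write $W\approx W'$ if $\|W-W'\|_F/\sqrt d$ can be made smaller than any prescribed constant, whp and uniformly over solutions of (8), by choosing $\delta$ small. We claim that
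$$U\approx P\Lambda_u,\qquad U'\approx\Lambda_vP\qquad\text{for some vectors }u,v.\tag{18}$$

*Case $\alpha<1$.* The rows of $L(U)$ are supported on small sets. By (11) and (12),
$$\|QL(U)\|_F=O(\gamma+\delta/\theta)\sqrt d.$$
Choose $\gamma$ first and then $\delta$, to get $QL(U)\approx0$. Lemma 8(2), applied to each column, gives $U\approx P\Lambda_u$. Transposition gives the other half of (18).

*Case $\alpha=1$.* Fix $\gamma$, with $\eta\le1/16$ and $\theta$ as in Lemma 7 and (12). Apply Lemma 10 with $\eta_1\le\min\{\eta^2,\gamma\theta\}$, and take $\delta\le\gamma\theta$. Call a matrix *negligible* if its Frobenius norm is at most $C\gamma\sqrt d$, with $C$ independent of $\gamma$.

Since $QL(P\Lambda_u)=0$ for every $u$, (11) and (12) show that $QL(S_0)(\mathrm{Id}-N)$ is negligible. Let $I$ and $K$ be the sets of rows and of columns of $S_0$ with more than $\eta d$ nonzero entries. Both have size at most $\eta d$. Write $L(S_0)=W_1+W_2$, where $W_1$ comes from the entries in $I\times K^c$.

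The rows of $W_2$ have small support, so $W_2N$ is negligible. Hence so is
$$Q\big(W_2+W_1(\mathrm{Id}-N)\big).$$
Outside $K$, each column of the bracket has both halves supported on a set of size at most $2\eta d$. By Lemma 8(1), the bracket is negligible on these columns. There its two summands occupy disjoint rows, so each of them is negligible on these columns.

On the columns in $K$ we have $W_1(\mathrm{Id}-N)=-W_1N$, which is negligible by (12). Thus all of $W_1(\mathrm{Id}-N)$ is negligible. As $\|NE\|\le\theta\le\gamma$, so is $W_1E$. By Lemma 9, applied to each $s\in I$, so is $W_1$.

We have shown that $S_0$ is negligible outside the columns $K$. By transposition, it is negligible outside the rows $I$. So its restriction $S_1$ to $I\times K$ also has $QL(S_1)(\mathrm{Id}-N)$ negligible. Both the rows and the columns of $S_1$ have small support. By (12) and Lemma 8(1), $S_1$ is negligible. Since $\gamma$ was arbitrary, $S\approx\lambda P$. This is (18) with $u=v=h+\lambda\mathbf 1$.

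**The rescalings are trivial.** The rows and columns of $P$ have norm $\Theta(1)$, so $\|u\|,\|v\|=O(\sqrt d)$. Substituting (18) into (7) gives
$$\Pi L\,(\Lambda_uD\Pi-\Pi D\Pi\Lambda_v)\,R\Pi\approx0.$$
We can cancel the two outer factors. We can also drop the remaining factors $\Pi$, because the row and column sums of $D$ are $\tilde O(1)$. So $\Lambda_uD\approx D\Lambda_v$.

By (F1), $\|D\odot D-J\|=o(1)$, and the row and column sums of $D\odot D$ are $1+o(1)$. Therefore, for all vectors $u,v$,
$$\|\Lambda_uD-D\Lambda_v\|_F^2=\frac1d\sum_{s,t}(u_s-v_t)^2+o(\|u\|^2+\|v\|^2).\tag{19}$$
It follows that $u\approx v\approx\lambda'\mathbf 1$ for some $\lambda'$, and $U\approx U'\approx\lambda'P$.

Now $\Lambda_hD-D\Lambda_h=\beta\odot(U'-U)\approx0$. By (19) and $h\perp\mathbf 1$, we get $h\approx0$. Each row of $U-\lambda'P$ has $O(b)$ nonzero entries. Since $U\mathbf 1=0$, its sum has absolute value $|\lambda'|\,\Theta(\sqrt b)$. So $\|U-\lambda'P\|_F\ge c|\lambda'|\sqrt d$, which gives $U\approx0$.

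For small $\delta$, this contradicts $\|U\|_F^2+\|h\|^2=d$. Hence (8) has no solution whp, and Proposition 4 follows. ∎
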